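# Event-triggered moving horizon estimation with asymptotically minimal small-noise transmission rate for smooth nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many measurements an event-triggered moving horizon estimator (ET-MHE) needs in order to be robustly globally exponentially stable (RGES). We propose a scheme that transmits only selected components of the newest measurement. It is RGES for every exponentially detectable system, under the horizon condition previously obtained for transmitting whole measurement sequences. For uniformly differentiable systems, we also bound the number of transmissions. If, in addition, the measurement noise is additive and the state set has dense interior, the least number of scalar transmissions per step compatible with disturbance gain $G$ is $(H+o(1))/\ln G$ as $G\to\infty$, and the proposed scheme attains it. Here $H$ is a volume growth rate determined by the dynamics and the required decay rate, which may be any rate slower than that of the detectability condition. Transmissions are counted for small disturbances and initial errors. For affine systems this restriction is unnecessary. For uniformly differentiable systems on bounded state sets, a modified RGES scheme meets any prescribed positive transmission rate for all disturbances.

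## I. INTRODUCTION

Moving horizon estimation (MHE) reconstructs the state of a system by fitting a model trajectory to recent data. It is robustly stable under incremental input/output-to-state stability (i-IOSS), a nonlinear form of detectability. Discounted cost functions give particularly simple guarantees [3], [4]. When the sensor and the estimator communicate over a network, every transmission and every optimization has a cost. Event-triggering mechanisms (ETM) aim to reduce this cost.

For linear systems, Li and Lemmon [5] relate the average sampling period to the estimation performance. Trimpe and D'Andrea [6] trigger on the prediction variance of a Kalman filter. Shi, Chen and Shi [7] exploit the information carried by the absence of an event.

For nonlinear systems, Petri et al. [8] design event-triggered observers with practical stability and positive inter-event times. The closest work is that of Krauss, Schiller, Lopez and Müller [1]. They prove that an ET-MHE with horizon $M$ is RGES if
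$$4\lambda_{\max}(P_2,P_1)\eta^M<1,$$
where $P_1,P_2,\eta$ are the i-IOSS parameters. At each event, their sensor sends the measurements collected since the preceding event, up to $M$ of them. Krauss, Lopez and Müller [2] send only the newest measurement. Their fixed-horizon theorem has the constant $24$ in place of $4$, and they also give a varying-horizon variant with a tighter error bound. These stability theorems do not bound the number of events. The savings are demonstrated by simulation.

This paper strengthens [1, Theorem 1] by means of a new ET-MHE whose savings are guaranteed and, for large gains, optimal.

1. Under exponential i-IOSS alone, the scheme is RGES under the horizon condition of [1], although it sends only selected components of the newest measurement (Theorem 1).
2. For uniformly differentiable systems, we bound the number of transmissions when disturbances and initial errors are small. For affine systems no smallness is needed (Theorem 2). On bounded state sets, a modified scheme meets any positive rate for all disturbances (Corollary 1).
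3. With additive measurement noise and a state set with dense interior, the least small-noise rate at disturbance gain $G$ is $(H+o(1))/\ln G$. Our scheme attains it with a horizon of order $(\ln G)^2$. The lower bound covers all deterministic triggers and estimators that communicate recent raw measurements (Theorem 3).

To our knowledge, the last two are the first guarantees of this kind for nonlinear ET-MHE. Several ingredients are known. The comparison with the true trajectory follows [1], [4], and the cost-dependent threshold adapts [1]. Constraints on untransmitted outputs appear, in another form, in [2]. Our sensitivity test is a version of variance-based triggering [6], and the determinant count is related to the elliptical potential argument, see [9]. Volume growth rates are known to govern *bit* rates for estimation with an encoder [10]–[12]. Our sensor does not encode: it only selects noisy measurements.

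Section II gives the setting and Section III the scheme. Stability is proved in Section IV, and the transmission rate is analyzed in Section V. Section VI contains two examples.

*Notation.* The set $\mathbb I_{[a,b]}$ consists of the integers in $[a,b]$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_P^2=x^\top Px$. The extreme eigenvalues of $P$ are $\lambda_{\min}(P)$ and $\lambda_{\max}(P)$, and $\lambda_{\max}(P,Q)$ is the largest generalized eigenvalue. For $F\in\mathbb R^{n\times n}$ with singular values $\sigma_i(F)$, let $\omega(F)=\prod_i\max\{1,\sigma_i(F)\}$. This is the largest norm of an exterior power of $F$, so $\omega$ is submultiplicative.

## II. PRELIMINARIES AND PROBLEM SETUP

The plant is
$$x_{t+1}=f(x_t,u_t,w_t),\qquad y_t=h(x_t,u_t,w_t),\tag{1}$$
with state $x_t\in\mathbb X\subseteq\mathbb R^n$, input $u_t\in\mathbb U$, disturbance $w_t\in\mathbb W\subseteq\mathbb R^q$ and output $y_t\in\mathbb R^p$. The maps $f,h$ are continuous, $f$ takes values in $\mathbb X$, $0\in\mathbb W$, and $\mathbb X$ has more than one point. The input and the initial estimate $\hat x_0\in\mathbb X$ are known to both the sensor and the estimator. The estimation error is $\hat e_t=x_t-\hat x_t$.

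**Assumption 1 (Exponential i-IOSS).** There are $P_1,P_2\succ0$ and $\eta\in(0,1)$ such that any two trajectories of (1) with the same input satisfy, for all $t\ge0$,
$$\|x_t-\tilde x_t\|_{P_1}^2\le\eta^t\|x_0-\tilde x_0\|_{P_2}^2+\sum_{j=0}^{t-1}\eta^{t-j-1}\big(\|w_j-\tilde w_j\|^2+\|y_j-\tilde y_j\|^2\big).\tag{2}$$

Put $\Lambda=\lambda_{\max}(P_2,P_1)$. The case $t=0$ gives $\Lambda\ge1$. In [1], the last two norms carry weights $Q,R\succeq0$. That version is equivalent: multiply it by a constant so that $Q,R\preceq I$, which changes neither $\Lambda$ nor $\eta$. If $\eta=0$ there, replace it by a small positive number.

**Definition 1 (RGES [3]).** An estimator is RGES with decay rate $\lambda\in(0,1)$ and gain $C_w$ if there is $C_x\ge1$ such that
$$\|\hat e_t\|\le C_x\lambda^t\|\hat e_0\|+C_w\sum_{j=0}^{t-1}\lambda^{t-j-1}\|w_j\|\tag{3}$$
for all $t\ge0$, all $x_0,\hat x_0\in\mathbb X$, and all input and disturbance sequences.

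Assumption 1 suffices for stability, but by itself it permits no guaranteed savings (Section VI). To count events, we use the following condition.

**Assumption 2 (Uniform differentiability).** There are $L\ge1$, matrix functions $A(x,u)$ and $C(x,u)$ that are continuous in $x$ and have norm at most $L$, and a nondecreasing $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(s)\to0$ as $s\to0$, such that
$$\left\|\begin{bmatrix}f(x,u,w)-f(z,u,0)-A(z,u)(x-z)\\ h(x,u,w)-h(z,u,0)-C(z,u)(x-z)\end{bmatrix}\right\|\le\varphi(\|x-z\|)\|x-z\|+L\|w\|\tag{4}$$
for all $x,z\in\mathbb X$, $u\in\mathbb U$ and $w\in\mathbb W$.

This holds if $\mathbb X\times\mathbb U\times\mathbb W$ is compact and $f,h$ are $C^1$ near it. We call the system *affine* if it holds with $\varphi\equiv0$. Systems that are affine in $(x,w)$ with bounded input-dependent coefficients are of this type.

For $\lambda\in(0,1)$, let
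$$\Omega_T(\lambda)=\sup\,\omega\big(\lambda^{-T}A(z_{T-1},u_{T-1})\cdots A(z_0,u_0)\big),\qquad H(\lambda)=\lim_{T\to\infty}\frac{\ln\Omega_T(\lambda)}{T}.\tag{5}$$
The supremum is over all nominal trajectories $z_{t+1}=f(z_t,u_t,0)$ in $\mathbb X$. The limit exists because $\ln\Omega_T$ is nonnegative and subadditive in $T$. The function $H$ is continuous, since
$$0\le H(\lambda)-H(\mu)\le n\ln(\mu/\lambda)\quad\text{for }\lambda\le\mu.\tag{6}$$
For a constant matrix $A$ with eigenvalues $a_i$, one has $H(\lambda)=\sum_i\ln\max\{1,|a_i|/\lambda\}$.

**Definition 2 (Sampling scheme and rate).** In a *sampling scheme with memory $D\ge1$*, the sensor sends at time $t$ a subset of the scalars $y_{j,i}$ with $t-D<j\le t$, together with their indices. The subset is an arbitrary function of $\hat x_0$ and of the inputs and outputs up to time $t$. The estimate $\hat x_t$ is an arbitrary function of $\hat x_0$, the inputs, and the messages sent before $t$, including their timing.

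The scheme has *rate* $r\ge0$ if there are $b\ge0$ and $\bar w>0$ with the following property. For every input, whenever $\|\hat e_0\|\le\bar w$ and $\sup_t\|w_t\|\le\bar w$, at most $rT+b$ scalars are sent in any $T$ consecutive steps. The rate is *global* if one can take $\bar w=\infty$.

Feedback from the estimator is covered, because the sensor could compute it. Thus the schemes of [1] and [2] belong to this class, with $D=M$ and $D=1$, respectively.

## III. ET-MHE SCHEME

The design parameters are a horizon $M\ge1$, a triggering parameter $\alpha>0$, a margin $\beta>0$ and a tolerance $\vartheta\in[0,\infty]$. Set
$$\kappa=1+pM\alpha/\beta,\qquad K=4(1+\beta)\kappa,\qquad\bar K=K/\lambda_{\min}(P_1).$$

At time $t$, the ETM compares each output component with the prediction $\bar y_t=h(\hat x_t,u_t,0)$:
$$\gamma_{t,i}=\begin{cases}0,&(y_{t,i}-\bar y_{t,i})^2\le\theta_{t,i},\\1,&\text{otherwise.}\end{cases}\tag{7}$$
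The thresholds $\theta_{t,i}\ge0$ are specified below. The scalar $y_{t,i}$ is sent exactly when $\gamma_{t,i}=1$. An *event* occurs if at least one scalar is sent.

The start of the estimation window moves in steps of $M$. For each multiple $\tau$ of $M$, we call $\mathbb I_{[\tau,\tau+M-1]}$ a *block*. For $t\in\mathbb I_{[\tau,\tau+M]}$, the nonlinear program (NLP) is
$$\begin{aligned}\min_{\hat x_{\tau|t}\in\mathbb X,\ \hat w_{j|t}\in\mathbb W}\quad&J_t\\ \text{s.t.}\quad&\hat x_{j+1|t}=f(\hat x_{j|t},u_j,\hat w_{j|t}),\quad\hat y_{j|t}=h(\hat x_{j|t},u_j,\hat w_{j|t}),\\&(\hat y_{j,i|t}-\bar y_{j,i})^2\le\theta_{j,i}\quad\text{if }\gamma_{j,i}=0,\end{aligned}\tag{8}$$
where $j\in\mathbb I_{[\tau,t-1]}$, $i\in\mathbb I_{[1,p]}$ and
$$J_t=\frac{\eta^{t-\tau}}{\kappa}\|\hat x_{\tau|t}-\hat x_\tau\|_{P_2}^2+\sum_{j=\tau}^{t-1}\eta^{t-j-1}\Big(\|\hat w_{j|t}\|^2+\sum_{i=1}^p\gamma_{j,i}(\hat y_{j,i|t}-y_{j,i})^2\Big).\tag{9}$$

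As in [1], we assume that a global minimizer is available. One exists if $\mathbb X$ and $\mathbb W$ are closed. We mark it by a star, write $d_t$ for the optimal value, and set $\hat x_t=\hat x^*_{t|t}$. For $t=\tau$, the NLP returns the prior $\hat x_\tau$ with $d_\tau=0$. Only $\hat x_{\tau+M}$ is passed to the next block. All other quantities are local to the block.

**Proposition 1.** The true trajectory is feasible for (8), and hence
$$d_t\le E_t:=\frac{\eta^{t-\tau}}{\kappa}\|\hat e_\tau\|_{P_2}^2+\sum_{j=\tau}^{t-1}\eta^{t-j-1}\|w_j\|^2.\tag{10}$$
If no event occurs at a time $t$ of the block, appending a zero disturbance to the minimizer at $t$ gives a minimizer at $t+1$, with
$$\hat x_{t+1}=f(\hat x_t,u_t,0),\qquad d_{t+1}=\eta d_t.\tag{11}$$

*Proof.* Feasibility follows from (7), and $E_t$ is the cost of the true trajectory. Every feasible trajectory at $t+1$ restricts to one at $t$, so $d_{t+1}\ge\eta d_t$. The appended trajectory has last output $\bar y_t$ and is therefore feasible. Without an event, its cost is $\eta d_t$. ∎

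We always choose this minimizer when there is no event. The NLP is then solved only at events, with horizon at most $M$.

The thresholds use a measure $s_{t,i}$ of the sensitivity of each output. Let $A_t=A(\hat x_t,u_t)$, and let $C_{t,i}$ be the $i$th row of $C(\hat x_t,u_t)$. Starting from $\Sigma_\tau=\kappa P_2^{-1}$, define
$$\begin{aligned}&\Sigma_{t,0}=\Sigma_t/\eta,&&s_{t,i}=C_{t,i}\Sigma_{t,i-1}C_{t,i}^\top,\\&\Sigma_{t,i}^{-1}=\Sigma_{t,i-1}^{-1}+\gamma_{t,i}C_{t,i}^\top C_{t,i},\qquad&&\Sigma_{t+1}=A_t\Sigma_{t,p}A_t^\top+I,\end{aligned}\tag{12}$$
and
$$\theta_{t,i}=\begin{cases}\max\{\alpha\eta d_t,\vartheta\},&11L^2(1+s_{t,i})\le\alpha,\\ \alpha\eta d_t,&\text{otherwise.}\end{cases}\tag{13}$$
The estimator can reproduce these quantities from the messages. For $\vartheta=0$, the threshold is simply $\alpha\eta d_t$, and neither (12) nor Assumption 2 is needed.

We call $\vartheta$ *admissible* if $\vartheta=0$, or if Assumption 2 holds and
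$$18M\bar K\varphi(s)^2\le\eta\quad\text{for all }s\ge0\text{ with }\alpha\eta^Ms^2\le4\bar K\vartheta.\tag{14}$$
Under Assumption 2, every sufficiently small $\vartheta>0$ is admissible. For affine systems, so is $\vartheta=\infty$.

**Algorithm 1 (ET-MHE).** For $t=0,1,\dots$:

1. If $M$ divides $t$, set $\tau=t$, $d_t=0$ and $\Sigma_t=\kappa P_2^{-1}$.
2. For $i=1,\dots,p$, the ETM computes $s_{t,i}$, $\theta_{t,i}$, $\gamma_{t,i}$ and $\Sigma_{t,i}$, in this order. It then computes $\Sigma_{t+1}$.
3. At an event, the selected scalars are sent. The estimator solves (8) for time $t+1$ and returns $\hat x_{t+1}$ and $d_{t+1}$.
4. Otherwise, both sides apply (11).

**Remark 1.** As in [1], the sensor performs no optimization and receives one state vector and one scalar per event. The tolerance $\vartheta$ limits how far the linearization is trusted. This is what keeps the stability guarantee global.

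## IV. STABILITY ANALYSIS

We first record a standard deterministic property of the Riccati recursion.

**Lemma 1.** Let $j$ lie in the block starting at $\tau$. For any $\xi_\tau,\dots,\xi_{j+1}\in\mathbb R^n$, put
$$g_k=\|\xi_{k+1}-A_k\xi_k\|^2+\sum_{l=1}^p\gamma_{k,l}(C_{k,l}\xi_k)^2.$$
Then, for every $i$,
$$(C_{j,i}\xi_j)^2\le s_{j,i}\Big(\frac{\eta^{j+1-\tau}}{\kappa}\|\xi_\tau\|_{P_2}^2+\sum_{k=\tau}^{j}\eta^{j-k}g_k\Big).\tag{15}$$

*Proof.* For $F=[A_k\Sigma_{k,p}^{1/2},\ I]$, the matrix $F^\top(FF^\top)^{-1}F$ is an orthogonal projector. Evaluating its quadratic form at $(\Sigma_{k,p}^{-1/2}\xi_k,\ \xi_{k+1}-A_k\xi_k)$ gives
$$\|\xi_{k+1}\|^2_{\Sigma_{k+1}^{-1}}\le\|\xi_k\|^2_{\Sigma_{k,p}^{-1}}+\|\xi_{k+1}-A_k\xi_k\|^2=\eta\|\xi_k\|^2_{\Sigma_k^{-1}}+g_k.$$
Also $\|\xi_j\|^2_{\Sigma_{j,i-1}^{-1}}\le\eta\|\xi_j\|^2_{\Sigma_j^{-1}}+g_j$. By iteration, the bracket in (15) bounds $\|\xi_j\|^2_{\Sigma_{j,i-1}^{-1}}$. The Cauchy–Schwarz inequality completes the proof. ∎

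**Theorem 1 (RGES of ET-MHE).** Let Assumption 1 hold and let $4\Lambda\eta^M<1$. Choose $\beta>0$ such that $c_0:=4(1+\beta)\Lambda$ satisfies $\rho:=c_0^{1/M}\eta<1$. Then, for every $\alpha>0$ and every admissible $\vartheta$, Algorithm 1 satisfies (3) with
$$\lambda=\sqrt\rho,\qquad C_x=\sqrt{\frac{c_0\lambda_{\max}(P_1)}{\lambda_{\min}(P_1)}},\qquad C_w=\sqrt{c_0\bar K}.$$

*Proof.* The main task is to show that, in each block,
$$\|\hat e_t\|_{P_1}^2\le KE_t,\qquad t\in\mathbb I_{[\tau,\tau+M]}.\tag{16}$$
For $t=\tau$, (2) gives $\|\hat e_\tau\|_{P_1}^2\le\|\hat e_\tau\|_{P_2}^2=\kappa E_\tau$. Now fix $t>\tau$ and assume (16) at all earlier times of the block. We will use that $\eta^{t-k}E_k\le E_t$ for $\tau\le k\le t$.

*Step 1: Reduction to the untransmitted outputs.* Write
$$\xi_k=\hat x^*_{k|t}-x_k,\quad\zeta_k=\hat y^*_{k|t}-y_k,\quad W_k=\|\hat w^*_{k|t}\|^2+\|w_k\|^2,\quad Z_k=\sum_i\gamma_{k,i}\zeta_{k,i}^2.$$
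Since $\|\xi_\tau\|_{P_2}^2\le2\|\hat x^*_{\tau|t}-\hat x_\tau\|_{P_2}^2+2\|\hat e_\tau\|_{P_2}^2$, Proposition 1 yields
$$\frac{\eta^{t-\tau}}{\kappa}\|\xi_\tau\|_{P_2}^2+2\sum_{k=\tau}^{t-1}\eta^{t-k-1}(W_k+Z_k)\le2d_t+2E_t\le4E_t.\tag{17}$$
We claim that, for $j\in\mathbb I_{[\tau,t-1]}$,
$$\eta^{t-j-1}\zeta_{j,i}^2\le4\alpha E_t\quad\text{whenever }\gamma_{j,i}=0.\tag{18}$$

Suppose that (18) holds for all $j<k$, where $k\in\mathbb I_{[\tau,t]}$. Apply (2) on $[\tau,k]$ and multiply by $\eta^{t-k}$. By (17) and $\kappa\ge1$, the initial term, the disturbances and the transmitted outputs contribute at most $4\kappa E_t$. There are at most $pM$ untransmitted outputs. Therefore
$$\eta^{t-k}\|\xi_k\|_{P_1}^2\le(4\kappa+4pM\alpha)E_t\le KE_t.\tag{19}$$
For $k=t$, this is (16). It remains to prove (18), which we do by induction on $j$.

*Step 2: Small thresholds.* Let $\gamma_{j,i}=0$. Both $y_{j,i}$ and $\hat y^*_{j,i|t}$ lie within $\sqrt{\theta_{j,i}}$ of $\bar y_{j,i}$, so $\zeta_{j,i}^2\le4\theta_{j,i}$. This proves (18) if $\eta^{t-j-1}\theta_{j,i}\le\alpha E_t$. Since $\eta^{t-j}d_j\le E_t$, this covers the case $\theta_{j,i}=\alpha\eta d_j$. In particular, it covers every case when $\vartheta=0$.

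*Step 3: Large thresholds.* In the remaining case, (13) implies
$$\theta_{j,i}=\vartheta,\qquad11L^2(1+s_{j,i})\le\alpha,\qquad E_t<\vartheta/\alpha.$$
Let $k\in\mathbb I_{[\tau,j]}$ and $R_k=(\bar K\eta^{k-t}E_t)^{1/2}$. The induction on $t$ gives $\|x_k-\hat x_k\|\le R_k$. The induction on $j$ and (19) give $\|\xi_k\|\le R_k$, and hence $\|\hat x^*_{k|t}-\hat x_k\|\le2R_k$.

Define the linearization errors
$$\nu_k=\xi_{k+1}-A_k\xi_k,\qquad\pi_k=\zeta_k-C(\hat x_k,u_k)\xi_k.$$
Apply (4) with $z=\hat x_k$ to the true and to the optimal trajectory. Subtracting gives
$$\|\nu_k\|^2+\|\pi_k\|^2\le\big(3\varphi(2R_k)R_k+L\|\hat w^*_{k|t}\|+L\|w_k\|\big)^2\le18\varphi(2R_k)^2R_k^2+4L^2W_k.$$
Because $t-k\le M$ and $E_t<\vartheta/\alpha$, condition (14) applies with $s=2R_k$. It gives $18\eta^{t-k-1}\varphi(2R_k)^2R_k^2\le E_t/M$. Together with (17), we obtain
$$\sum_{k=\tau}^{j}\eta^{t-k-1}\big(\|\nu_k\|^2+\|\pi_k\|^2\big)\le E_t+8L^2E_t\le9L^2E_t.\tag{20}$$

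In Lemma 1 we have $g_k\le\|\nu_k\|^2+2Z_k+2\|\pi_k\|^2$. Multiplying (15) by $\eta^{t-j-1}$ and using (17) and (20) yields
$$\eta^{t-j-1}(C_{j,i}\xi_j)^2\le s_{j,i}(4+18L^2)E_t\le22L^2s_{j,i}E_t.$$
Finally, $\zeta_{j,i}^2\le2(C_{j,i}\xi_j)^2+2\|\pi_j\|^2$, so
$$\eta^{t-j-1}\zeta_{j,i}^2\le(44s_{j,i}+18)L^2E_t\le4\alpha E_t.$$
This proves (18), and with it (16).

*Step 4: Concatenation of blocks.* By (10) and (16),
$$\|\hat e_t\|_{P_1}^2\le c_0\eta^{t-\tau}\|\hat e_\tau\|_{P_1}^2+K\sum_{j=\tau}^{t-1}\eta^{t-j-1}\|w_j\|^2.$$
Let $S_t=\rho^t\|\hat e_0\|_{P_1}^2+K\sum_{j=0}^{t-1}\rho^{t-j-1}\|w_j\|^2$. Since $c_0\eta^M=\rho^M$ and $\eta\le\rho$, induction over the blocks gives $\|\hat e_\tau\|_{P_1}^2\le S_\tau$ at every block start. One more application gives $\|\hat e_t\|_{P_1}^2\le c_0S_t$ for all $t$. Taking square roots proves the theorem. ∎

**Remark 2.** The horizon condition is exactly that of [1, Theorem 1]. The decay rate approaches the one in [1] as $\beta\to0$. The gain is of order $\sqrt{1+pM\alpha/\beta}$, and we do not claim that it is smaller than the gain in [1]. The next section shows that, for suitable parameters, its logarithm is asymptotically the least possible for the amount of data sent.

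## V. TRANSMISSION RATE ANALYSIS

We count transmitted scalars. Their number also bounds the number of events, and thus the number of NLPs solved.

**Theorem 2 (Guaranteed rate).** Let Assumptions 1 and 2 hold, and fix $\bar H>H(\sqrt\eta)$. There is a constant $c$, independent of $M,\alpha,\beta,\vartheta$, with the following property. For parameters as in Theorem 1 with $\ln\alpha>c$ and $\vartheta>0$, there is $\bar w>0$ such that the block starting at $\tau$ contains at most
$$B=\frac{2\bar HM+n\ln\kappa+c}{\ln\alpha-c}\tag{21}$$
transmissions, provided that $\sqrt\rho^{\,\tau}\|\hat e_0\|\le\bar w$ and $\|w_t\|\le\bar w$ for all $t<\tau+M$. In particular, Algorithm 1 has rate $B/M$. For affine systems with $\vartheta=\infty$, one can take $\bar w=\infty$.

*Proof.* By (4),
$$\|y_t-\bar y_t\|\le\big(L+\varphi(\|\hat e_t\|)\big)\|\hat e_t\|+L\|w_t\|.$$
Theorem 1 gives $\|\hat e_t\|\le(C_x+C_w/(1-\sqrt\rho))\bar w$ throughout the block. For small $\bar w$, we therefore have $\|y_t-\bar y_t\|^2\le\vartheta$ there. If $\vartheta=\infty$, this holds without any restriction. By (7) and (13), every transmission in the block then satisfies
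$$1+s_{t,i}>\alpha/(11L^2).\tag{22}$$

Using (5), choose $\ell\ge1$ with $2^n\Omega_\ell(\sqrt\eta)^2\le e^{2\bar H\ell}$. Define
$$\delta=\Big(\sum_{k=0}^{\ell-1}(L^2/\eta)^k\Big)^{-1}\le1,\qquad\Psi(\Sigma)=\det(I+\delta\Sigma)\ge1.$$
We follow $\Psi$ through the recursion (12).

*Transmissions.* Since $\Psi(\Sigma)=\det(\Sigma^{-1}+\delta I)/\det(\Sigma^{-1})$, the matrix determinant lemma and (22) give, for $\gamma_{t,i}=1$,
$$\frac{\Psi(\Sigma_{t,i})}{\Psi(\Sigma_{t,i-1})}=\frac{1+C_{t,i}(\Sigma_{t,i-1}^{-1}+\delta I)^{-1}C_{t,i}^\top}{1+s_{t,i}}\le\frac{c_1}{\alpha},\qquad c_1:=11L^2(1+L^2/\delta).$$

*Propagation.* For any $F\in\mathbb R^{n\times n}$ and $0\preceq Y\preceq\delta^{-1}I$,
$$\Psi(F\Sigma F^\top+Y)\le2^n\omega(F)^2\Psi(\Sigma).\tag{23}$$
To see this, let $X=\delta\Sigma$, and obtain $\Gamma$ from $F^\top F$ by raising all eigenvalues below one to one. The left side of (23) is at most $2^n\det(I+FXF^\top)$, and
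$$\det(I+FXF^\top)\le\det(I+X^{1/2}\Gamma X^{1/2})=\det\Gamma\,\det(\Gamma^{-1}+X)\le\omega(F)^2\det(I+X).$$

*Counting.* Divide the block into segments of length $\ell$ and at most one shorter segment. On a full segment without events, $\hat x$ is a nominal trajectory by (11). Hence $\Sigma_{t+\ell}=F\Sigma_tF^\top+Y$, where $F=\eta^{-\ell/2}A_{t+\ell-1}\cdots A_t$ satisfies $\omega(F)\le\Omega_\ell(\sqrt\eta)$ and $0\preceq Y\preceq\delta^{-1}I$. By (23), such a segment multiplies $\Psi$ by at most $e^{2\bar H\ell}$.

Let $N$ be the number of transmissions in the block. There are at most $N+1$ other segments. In one step, division by $\eta$ multiplies $\Psi$ by at most $\eta^{-n}$, and the last update in (12) multiplies it by at most $(2L^2)^n$. Apart from its transmissions, each of these segments thus contributes a factor of at most $c_2:=(2L^2/\eta)^{n\ell}$.

Initially, $\Psi(\Sigma_\tau)\le c_3\kappa^n$ with $c_3:=\det(I+P_2^{-1})$. Altogether,
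$$1\le c_3\kappa^n\,e^{2\bar HM}\,c_2^{N+1}\,(c_1/\alpha)^N.$$
Taking logarithms gives $N\le B$ with $c=\ln(c_1c_2c_3)$. Any $T$ consecutive steps meet at most $T/M+2$ blocks, which proves the rate statement. ∎

For fixed $M$ and $\beta$, we have $B\to n$ as $\alpha\to\infty$. Thus, at every horizon allowed in [1] and for large $\alpha$, a block covered by Theorem 2 transmits at most $n$ of its $pM$ measured scalars.

On bounded state sets, the smallness condition can be removed at the price of a larger gain.

**Corollary 1 (Any rate, for all disturbances).** Let Assumptions 1 and 2 hold and let $\mathbb X$ be bounded. For every $r>0$ and $\lambda\in(\sqrt\eta,1)$, Algorithm 1 with suitable parameters and inserted pauses is RGES with decay rate $\lambda$ and has global rate $r$.

*Proof.* Take $\beta=1$ and $M>2n/r$ so large that $\sqrt\rho\le\lambda$. Take $\alpha$ so large that $\ln\alpha>c$ and $B/M\le r/2$, and take an admissible $\vartheta>0$. Let $\Delta$ be the diameter of $\mathbb X$, and let $\bar w<\infty$ be as in Theorem 2. Choose integers $k_0,k_1\ge1$ with
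$$\lambda^{(k_0-1)M}\Delta\le\bar w,\qquad k_1\ge2pk_0/r.$$

Call a block *heavy* if it contains more than $B$ transmissions. Run the algorithm until $k_0$ heavy blocks have been completed. Then pause for $k_1$ blocks, sending nothing and predicting in open loop. Afterwards, reset the count and resume. Both sides can keep this count.

Any $m$ consecutive blocks meet at most $m/k_1+1$ running phases. They therefore contain at most
$$mB+pMk_0(m/k_1+1)\le rmM+pMk_0$$
transmissions. This gives the global rate $r$.

Up to the first pause, Theorem 1 applies. Consider a pause from time $s$ to $s'=s+k_1M$. The algorithm ran during the $k_0$ blocks before $s$, and the last of them was heavy. Theorem 2, applied with initial time $s-k_0M$, shows that $\|w_j\|>\bar w$ for some $j\in\mathbb I_{[s-k_0M,s-1]}$. With $C'=\Delta\lambda^{-(k_0+k_1)M}/\bar w$, we obtain
$$\|\hat e_t\|\le\Delta\le C'\lambda^{t-j-1}\|w_j\|,\qquad t\in\mathbb I_{[s,s']}.$$
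From $s'$ until the next pause, Theorem 1 gives
$$\|\hat e_t\|\le C_xC'\lambda^{t-j-1}\|w_j\|+C_w\sum_{k=s'}^{t-1}\lambda^{t-k-1}\|w_k\|.$$
Hence (3) holds at all times with gain $\max\{C_w,C_xC'\}$. ∎

For a matching lower bound, the measurements must actually be noisy.

**Assumption 3 (Additive measurement noise).** The interior of $\mathbb X$ is dense in $\mathbb X$. The disturbance splits as $w=(w',v)$ with $v\in\mathbb R^p$. For all $v$ in a neighborhood of zero, $(0,v)\in\mathbb W$ and, for all $x,u$,
$$f(x,u,(0,v))=f(x,u,0),\qquad h(x,u,(0,v))=h(x,u,0)+v.$$

Let $r_D^*(G,\lambda)$ be the infimum of the rates of all sampling schemes with memory $D$ that are RGES with decay rate $\lambda$ and gain $G$.

**Theorem 3 (Optimal rate).** Let Assumptions 1–3 hold. For every $\lambda\in(\sqrt\eta,1)$ and every fixed $D\ge1$,
$$\lim_{G\to\infty}r_D^*(G,\lambda)\,\ln G=H(\lambda).$$
Algorithm 1, which has memory one, attains this limit with suitable parameters. For affine systems, the same statements hold for global rates.

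*Proof. Upper bound.* Assumption 1 remains true if $\eta$ is replaced by any $\eta'\in[\eta,\lambda^2)$. Use $\eta'$ in the algorithm, fix $\bar H>H(\sqrt{\eta'})$, and take
$$\beta=1,\qquad M=\lceil(\ln G)^2\rceil,\qquad\alpha=G^2/(\ln G)^3,$$
with an admissible $\vartheta>0$. In the affine case, take $\vartheta=\infty$.

As $G\to\infty$, Theorem 1 gives $\rho\to\eta'<\lambda^2$ and $C_w^2=O(M\alpha)=o(G^2)$. The scheme therefore has decay rate $\lambda$ and gain $G$ for large $G$. Moreover, $\ln\kappa=o(M)$ and $\ln\alpha=(2+o(1))\ln G$, so Theorem 2 gives the rate
$$B/M=(\bar H+o(1))/\ln G.$$
Let $\bar H\downarrow H(\sqrt{\eta'})$ and then $\eta'\uparrow\lambda^2$. By (6), $\limsup_{G\to\infty}r_D^*(G,\lambda)\ln G\le H(\lambda)$.

*Lower bound.* Consider any scheme with memory $D$, decay rate $\lambda$, gain $G$ and rate $r$, with associated constants $C_x,b,\bar w$. Fix $\mu\in(\lambda,1)$ and $T\ge1$, and put
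$$g=1+G\sqrt p/(\mu-\lambda).$$
By continuity and Assumption 3, there is a nominal trajectory $z$, with $z_0$ in the interior of $\mathbb X$, such that $\Phi=A(z_{T-1},u_{T-1})\cdots A(z_0,u_0)$ satisfies $\omega(\mu^{-T}\Phi)\ge\Omega_T(\mu)/2$.

Keep its input, set $\hat x_0=z_0$, and consider the initial states
$$x_0=z_0+\varepsilon a/C_x,\qquad\|a\|\le1.$$
For $t<T$, choose $w_t=(0,v_t)$ so that $y_t$ is a point of the lattice $\varepsilon\mu^t\mathbb Z^p$ nearest to $h(x_t,u_t,0)$. Set $w_t=0$ afterwards. Then $\|w_t\|\le\sqrt p\,\varepsilon\mu^t$. For small $\varepsilon$, all these experiments are admissible, and each uses at most $rT+b$ transmissions before time $T$. By (3), $\|\hat e_t\|\le g\varepsilon\mu^t$.

Two experiments with the same messages before time $t$ have the same estimates up to time $t$. Consequently,
$$\|x_j-x'_j\|\le2g\varepsilon\mu^j,\qquad j\le t.\tag{24}$$
Take $\varepsilon$ so small that $\varphi(2g\varepsilon)\le1$. By (4) and the rounding,
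$$|y_{j,i}-y'_{j,i}|\le\big(2(L+1)g+1\big)\varepsilon\mu^j\le5Lg\,\varepsilon\mu^j.$$
Given the earlier messages, each scalar sent at time $t$ thus has at most $6Lg$ possible values.

Let $\mathcal N$ be the number of distinct message records before time $T$. A record consists of a subset of at most $pDT$ transmission slots and the values sent in them. For every $\sigma\in(0,1]$,
$$\mathcal N\le\sum_{k\le rT+b}\binom{pDT}{k}(6Lg)^k\le\Big(\frac{6Lg}{\sigma}\Big)^{rT+b}(1+\sigma)^{pDT}.\tag{25}$$

The chosen noise does not affect the state. Hence (4) gives $x_T=z_T+\varepsilon\Phi a/C_x+o(\varepsilon)$, uniformly in $a$. By (24), for small $\varepsilon$, two experiments with the same record satisfy $\|\mu^{-T}\Phi(a-a')\|\le3gC_x$. The ellipsoid $\{\mu^{-T}\Phi a:\|a\|\le1\}$ is therefore covered by $\mathcal N$ balls of radius $3gC_x$. Project onto the span of its semiaxes longer than one and compare volumes. This gives
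$$\Omega_T(\mu)/2\le\omega(\mu^{-T}\Phi)\le\mathcal N(3gC_x)^n,\tag{26}$$
which is trivially true if there is no such semiaxis.

Combine (25) and (26), take logarithms, divide by $T$, and let $T\to\infty$. We obtain
$$H(\mu)\le r\ln(6Lg/\sigma)+pD\sigma.$$
This inequality no longer involves $C_x$, $b$ or $\bar w$, so it passes to the infimum over schemes. Since $\ln g=\ln G+O(1)$,
$$\liminf_{G\to\infty}r_D^*(G,\lambda)\ln G\ge H(\mu)-pD\sigma.$$
Let $\sigma\downarrow0$ and $\mu\downarrow\lambda$, and use (6). A global rate is in particular a rate, so the bound also holds for global rates. ∎

## VI. EXAMPLES

The first example shows that a fixed schedule cannot replace the trigger. Consider
$$x_{t+1}=\tfrac12x_t+\tfrac32u_t\sin x_t+w_{t,1},\qquad y_t=u_t\sin x_t+w_{t,2},$$
with $\mathbb X=[-5,5]$, $\mathbb U=[0,1]$ and $\mathbb W=[-1,1]^2$. We have $x_{t+1}=\frac12x_t+\frac32(y_t-w_{t,2})+w_{t,1}$. The inequality $(a+b)^2\le\frac43a^2+4b^2$ and Cauchy–Schwarz then give Assumption 1 with $P_1=P_2=1/22$ and $\eta=1/3$. Thus Theorem 1 applies for every $M\ge2$.

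Assumptions 2 and 3 also hold. The Jacobian satisfies $|A|\le2$, with equality at the equilibrium $x=0$, $u=1$. Theorem 3 yields, for $\lambda\in(1/\sqrt3,1)$,
$$r_D^*(G,\lambda)=\frac{\ln(2/\lambda)+o(1)}{\ln G},$$
and Corollary 1 provides every positive global rate.

In contrast, suppose that a schedule fixed in advance transmits $N_T$ of the measurements $y_0,\dots,y_{T-1}$. Take $w\equiv0$ and $\hat x_0=0$, with $u_t=0$ at the scheduled times and $u_t=1$ otherwise. All transmitted values vanish, as they would for $x_0=0$, so RGES forces $\hat x_T=0$. Since $x_T=2^{T-2N_T}x_0+o(x_0)$, inequality (3) implies $2^{T-2N_T}\le C_x$. A fixed schedule therefore needs rate at least $1/2$, whatever its gain.

The second example shows that Assumption 1 alone permits no guaranteed savings. The system
$$x_{t+1}=u_tx_t+w_t,\qquad y_t=u_tx_t,\qquad\mathbb X=\mathbb U=\mathbb W=\mathbb R,$$
satisfies Assumption 1 because $x_{t+1}=y_t+w_t$. Given an RGES sampling scheme, take $x_0=\hat x_0$, a constant input $U>2C_w/(1-\lambda)$, and $w_t\in\{0,\varepsilon\}$. All errors are at most $C_w\varepsilon/(1-\lambda)$.

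Once $w_0,\dots,w_{t-2}$ are fixed, the two choices of $w_{t-1}$ give identical outputs before time $t$. For equal $w_t$, they give states $x_{t+1}$ that differ by $U\varepsilon$. The two estimates $\hat x_{t+1}$ must therefore differ, so at least one choice causes a transmission at time $t$. That decision does not depend on $w_t$. By induction, arbitrarily small disturbances can force an event at every $t\ge1$.

## VII. CONCLUSION

For exponentially i-IOSS systems, ET-MHE can be made RGES under the horizon condition of [1] while transmitting only selected components of the newest measurement. Under uniform differentiability, the number of transmissions and optimizations can be bounded in advance. With additive measurement noise and a state set with dense interior, the resulting small-noise rate $(H(\lambda)+o(1))/\ln G$ is optimal, including its leading constant.

For nonaffine systems, the sharp rate is proved only below a disturbance level that depends on the design and may be very small for large $G$. Corollary 1 removes this restriction on bounded state sets, but without the sharp gain. We do not determine the optimal global rate for such systems.

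## REFERENCES

[1] I. Krauss, J. D. Schiller, V. G. Lopez, and M. A. Müller, "Event-triggered moving horizon estimation for nonlinear systems," arXiv preprint, August 2024.

[2] I. Krauss, V. G. Lopez, and M. A. Müller, "Robust stability of event-triggered nonlinear moving horizon estimation," arXiv:2510.04814, 2025.

[3] S. Knüfer and M. A. Müller, "Robust global exponential stability for moving horizon estimation," in *Proc. IEEE Conf. Decision and Control*, 2018.

[4] J. D. Schiller, S. Muntwiler, J. Köhler, M. N. Zeilinger, and M. A. Müller, "A Lyapunov function for robust stability of moving horizon estimation," *IEEE Trans. Autom. Control*, vol. 68, pp. 7466–7481, 2023.

[5] L. Li and M. Lemmon, "Performance and average sampling period of sub-optimal triggering event in event triggered state estimation," in *Proc. IEEE Conf. Decision and Control*, 2011.

[6] S. Trimpe and R. D'Andrea, "Event-based state estimation with variance-based triggering," *IEEE Trans. Autom. Control*, vol. 59, 2014.

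[7] D. Shi, T. Chen, and L. Shi, "Event-triggered maximum likelihood state estimation," *Automatica*, vol. 50, 2014.

[8] E. Petri, R. Postoyan, D. Astolfi, D. Nešić, and W. P. M. H. Heemels, "Decentralized event-triggered estimation of nonlinear systems," arXiv:2210.03368, 2022.

[9] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Advances in Neural Information Processing Systems*, 2011.

[10] D. Liberzon and S. Mitra, "Entropy and minimal bit rates for state estimation and model detection," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[11] C. Kawan, "Exponential state estimation, entropy and Lyapunov exponents," *Systems & Control Letters*, 2018, arXiv:1605.03210.

[12] A. S. Matveev and A. Y. Pogromsky, "Observation of nonlinear systems via finite capacity channels, Part II: Restoration entropy and its estimates," *Automatica*, vol. 103, 2019.
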